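\documentclass{siamart171218}
\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\TT}{\mathcal{T}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\alt}{\mathrm{alt}}
\newcommand{\std}{\mathrm{std}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}

\title{Stability and robust preconditioning of discontinuous interface multipliers in three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
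In two dimensions, Taylor--Hood velocities of degree $k$ can be coupled across an interface by discontinuous Lagrange multipliers of degree $k-2$, and fractional Laplacians then give parameter robust preconditioners. We determine what remains of this in three dimensions. On shape regular tetrahedral meshes the inf-sup constant of the pair is governed by three graph Laplacians, one for each irreducible representation of the symmetry group of a triangle. For $k=5$ and all $k\ge7$ it is $O(h)$ on every mesh. For $k\in\{2,3,4,6\}$ it is bounded below exactly when the interface mesh has no large patches with certain colourings. Such meshes exist, but repeated quadrisection does not produce them. Assuming stable elements in the bulk, we find the order of the resulting condition numbers for a Darcy--Stokes problem with planar interface and for a fluid--structure problem. One additional sparse solve on the interface restores robustness whenever the discrete problem is nonsingular.
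\end{abstract}

\section{Introduction}\label{sec:intro}
The subject of this paper is the discrete constraint by which two single-physics problems are joined at an interface $\Gamma$, and its effect on monolithic preconditioners. Our model is the Darcy--Stokes problem
\begin{equation}\label{eq:DS}
\begin{aligned}
-\mu\Delta\bu_f+\nabla p_f&=\mathbf f, & \nabla\cdot\bu_f&=0 &&\text{in }\Omega_f,\\
K^{-1}\bu_p+\nabla p_p&=0, & \nabla\cdot\bu_p&=f_p &&\text{in }\Omega_p,
\end{aligned}
\end{equation}
with constant viscosity $\mu$ and conductivity $K$. On $\Gamma$ the normal stresses balance, a Beavers--Joseph--Saffman condition with coefficient $D\ge0$ holds, and a Lagrange multiplier enforces $\bu_f\cdot\bn=\bu_p\cdot\bn$.

Holter, Kuchta and Mardal \cite{HKM} precondition this problem, and a related Stokes--Navier problem of fluid--structure interaction, by placing the multiplier in an intersection of weighted fractional spaces. In both problems they pair the traces of continuous quadratic velocities with piecewise constant multipliers, following \cite{GS}. Their experiments are two-dimensional, while the biomechanical applications behind them are three-dimensional. We ask whether the element and the preconditioner survive this change of dimension. We do so for the whole family in which continuous $P_k$ traces are paired with discontinuous $P_{k-2}$ multipliers, $k\ge2$.

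On a curve this pair is stable, because every segment carries the $k-1$ bubbles needed to control the multiplier there. On a triangle the bubbles control only $P_{k-3}$. Discontinuous $P_{k-1}$, on the other hand, has more unknowns per triangle than continuous $P_k$. Thus $P_{k-2}$ is the one degree which neither argument decides.

Let $\beta_k$ be the inf-sup constant of the pair. We prove the following for shape regular meshes, which may be graded.
\begin{itemize}
\item Up to constants, $\beta_k^2$ is the lowest eigenvalue among at most three Laplacians on the dual graph of the interface mesh. The number of spurious modes is given by an exact formula (Theorem~\ref{thm:three}).
\item A family of meshes is uniformly stable if and only if a combinatorial radius $R_k$ stays bounded (Theorem~\ref{thm:radius}). Stable families with $h\to0$ exist if and only if $k\in\{2,3,4,6\}$. Under repeated quadrisection $\beta_k=O(h)$ for every $k$ (Corollary~\ref{cor:meshes}).
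\item With stable bulk elements, a planar interface meeting the Neumann boundary, and quadrisected meshes, the fractional Darcy--Stokes preconditioner has condition number of order
\[
\min\{h^{-2},\,1+h^2/(\mu K)\}.
\]
The corresponding order for the Stokes--Navier problem is $h^{-2}$. A sparse correction of the multiplier block removes the dependence on the mesh and on the parameters (Theorems~\ref{thm:DS} and~\ref{thm:SN}).
\end{itemize}
The instability also affects the discrete solution. In Appendix~\ref{app} the multiplier fails to converge in $L^2$ for a Poisson problem with polynomial solution. None of this contradicts the two-dimensional findings of \cite{HKM}.

Boundary multipliers go back to Babu\v{s}ka \cite{Bab}, and their analysis in mesh dependent norms to Pitk\"aranta \cite{Pit}. Discontinuous multipliers are usually made stable by adding bubbles \cite{BM,HLT} or penalty terms \cite{Bur}. The bubble argument for $P_k$--$P_{k-2}$ in two dimensions is noted in \cite[Remark~4]{GRV}. The checkerboard mode of Example~\ref{ex:two} is elementary and may well be known to practitioners. It resembles that of the $Q_1$--$P_0$ Stokes element \cite{JP}. We have not found a characterization of the stable meshes or degrees in the literature.

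On the solver side, Hu, Kuchta, Mardal and Wang \cite{HKMW} have analysed the continuous Darcy--Stokes subproblems, whose well-posedness was assumed in \cite{HKM}, in two and three dimensions. Their estimates pass to a discretization only if it satisfies a discrete inf-sup condition. Rational approximation of the fractional block is treated in \cite{BHKMZ}. The robust preconditioners of \cite{BHW,HKLR} avoid fractional operators by using other discretizations. We keep the discretization and change only the multiplier block.

Several of our tools are borrowed. Ciarlet, Dunkl and Sauter \cite{CDS} decompose orthogonal polynomials on a triangle under the symmetric group $S_3$ in order to construct Crouzeix--Raviart elements. The transport of corners from triangle to triangle, and its relation to colourings, is Joswig's group of projectivities \cite{Jos}. The operators we obtain are the ordinary, the signless \cite{DR} and a connection Laplacian \cite{BSS} of a graph. The correction has the form of an auxiliary space preconditioner \cite{Xu}.

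Section~\ref{sec:prelim} fixes notation and gives two examples. Section~\ref{sec:abstract} reduces the conditioning of a coupled problem to a comparison of quadratic forms on the interface. The trace constraint is analysed in Section~\ref{sec:trace}, and the two coupled problems in Sections~\ref{sec:DS} and~\ref{sec:SN}.

\section{Preliminaries}\label{sec:prelim}
Let $\Omega_f\subset\mathbb R^3$ be a Lipschitz polyhedron whose boundary is divided into $\Gamma$, a Dirichlet part $\partial\Omega_{f,D}$ and a Neumann part $\partial\Omega_{f,N}$. The interface $\Gamma$ is a connected Lipschitz surface, with or without boundary, oriented by the outer normal $\bn$. It need not be planar unless we say so.

Tetrahedral meshes are conforming, shape regular and resolve the three parts. The induced triangulation $\TT$ of $\Gamma$ has at least two triangles. The closures of $\Gamma$ and $\partial\Omega_{f,D}$ meet in a possibly empty union of edges, and the remaining edges of $\partial\Gamma$ are called \emph{free}. The set $\EE$ consists of the interior and the free edges of $\TT$. We write $h_T$, $h_e$ for diameters, $x_T$ for barycentres, and $h=\max_Th_T$.

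The constants in $\lesssim$ and $\simeq$ depend only on $k$, the domains with their boundary parts, shape regularity, and the constants in the hypotheses of the statement at hand. We shall use the following packing property. Distinct triangles satisfy $|x_T-x_{T'}|\gtrsim h_T$. Hence any collection of two or more triangles with barycentres in a ball of radius $r$ satisfies
\begin{equation}\label{eq:pack}
\max h_T\lesssim r,\qquad \sum h_T^2\lesssim r^2 .
\end{equation}

Let $V$ be the space of $H^1(\Omega_f)$ functions vanishing on $\partial\Omega_{f,D}$, and $V_h\subset V$ the Lagrange space of degree $k\ge2$. Let $\Lambda_h$ be the discontinuous $P_{k-2}$ space on $\TT$. With $(\cdot,\cdot)$ the $L^2(\Gamma)$ inner product, put
\[
\|\lambda\|_{-}=\sup_{v\in V}\frac{(\lambda,v)}{\|v\|_{H^1}},\qquad
\|\lambda\|_{-,h}=\sup_{v\in V_h}\frac{(\lambda,v)}{\|v\|_{H^1}},\qquad
\beta_k=\min_{\lambda\in\Lambda_h\setminus\{0\}}\frac{\|\lambda\|_{-,h}}{\|\lambda\|_{-}} .
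\]
In the notation of \cite{HKM}, $\|\cdot\|_-$ is the $H^{-1/2}(\Gamma)$ norm if all boundary edges are free, and the $H^{-1/2}_{00}(\Gamma)$ norm if none is. A \emph{spurious mode} is a $\lambda\in\Lambda_h$ with $\|\lambda\|_{-,h}=0$.

Let $\phi_i$ be the basis functions of $V_h$ whose equispaced Lagrange nodes $x_i$ lie on $\Gamma$. For each $i$ choose a triangle $T_i\ni x_i$ and set $h_i=h_{T_i}$. Define
\begin{gather*}
M_s(\lambda)=\sum_Th_T^s\|\lambda\|_{L^2(T)}^2,\qquad
E(\lambda)=\sum_ih_i^{-1}(\lambda,\phi_i)^2,\\
F\lambda=\lambda-\sum_i(\lambda,\phi_i)\,|T_i|^{-1}\,\mathbf 1_{T_i}.
\end{gather*}
Quadratic forms on $\Lambda_h$ are identified with operators $\Lambda_h\to\Lambda_h'$. The matrices of $E$ and $F$ are sparse.

\begin{lemma}\label{lem:basic}
For all $\lambda\in\Lambda_h$,
\begin{gather}
E(\lambda)\lesssim M_1(\lambda),\qquad E(\lambda)\lesssim\|\lambda\|_{-,h}^2,\qquad
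\|\lambda\|_-^2\simeq\|\lambda\|_{-,h}^2+M_1(\lambda),\label{eq:basic}\\
\|F\lambda\|_{-,h}^2+M_1(\lambda-F\lambda)\lesssim E(\lambda),\qquad M_{-1}(F\lambda)\lesssim M_{-1}(\lambda).\label{eq:filter}
\end{gather}
\end{lemma}

\begin{proof}
The first bound follows from the Cauchy--Schwarz inequality. For the second, test with $v=\sum_ih_i^{-1}(\lambda,\phi_i)\phi_i$, which has $\|v\|_{H^1}^2\lesssim E(\lambda)$.

Let $b_T$ be the cubic bubble of $T$. Extend $b_T\lambda|_T$ to a polynomial $v_T$ on the adjacent tetrahedron which vanishes on its other faces and has $\|v_T\|^2_{H^1}\lesssim h_T^{-1}\|\lambda\|^2_{L^2(T)}$. Testing with $\sum_Th_Tv_T$ gives $M_1(\lambda)\lesssim\|\lambda\|_-^2$. The Scott--Zhang operator $I:V\to V_h$ satisfies \cite{SZ}
\[
\|Iv\|_{H^1}^2+\sum_Th_T^{-1}\|v-Iv\|_{L^2(T)}^2\lesssim\|v\|_{H^1}^2 ,
\]
and the splitting $v=Iv+(v-Iv)$ completes the proof of \eqref{eq:basic}.

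For $v\in V_h$ with mean value $\bar v_T$ on $T$,
\[
(F\lambda,v)=\sum_i(\lambda,\phi_i)\bigl(v(x_i)-\bar v_{T_i}\bigr).
\]
By scaling, $\sum_ih_i|v(x_i)-\bar v_{T_i}|^2\lesssim\|\nabla v\|_{L^2(\Omega_f)}^2$, so $\|F\lambda\|_{-,h}^2\lesssim E(\lambda)$. Finally, $M_s(\lambda-F\lambda)\lesssim\sum_ih_i^{s-2}(\lambda,\phi_i)^2$ for $s=\pm1$. The right side is $E(\lambda)$ for $s=1$ and is $\lesssim M_{-1}(\lambda)$ for $s=-1$.
\end{proof}

Two examples show what can go wrong.

\begin{example}[Degree two]\label{ex:two}
The mean of a quadratic over a triangle is the average of its values at the edge midpoints $x_e$. Hence, for $k=2$,
\[
(\lambda,v)=\tfrac13\sum_{e\in\EE}v(x_e)\sum_{T\supset e}|T|\lambda_T .
\]
So $E$ is a weighted two-point Laplacian like that of \cite{HKM}, with sums of neighbouring values in place of their differences. If the triangles can be coloured like a checkerboard, then $\lambda_T=\pm|T|^{-1}$ is orthogonal to every $v\in V_h$ that vanishes on $\partial\Gamma$.
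\end{example}

\begin{example}[Degree five]\label{ex:five}
Let $\alpha_1,\alpha_2,\alpha_3$ be the barycentric coordinates of $T$ in positive cyclic order, and put
\[
\lambda|_T=|T|^{-1}(\alpha_1-\alpha_2)(\alpha_2-\alpha_3)(\alpha_3-\alpha_1).
\]
This cubic changes sign under each transposition of the corners. No nonzero quadratic does so, and therefore $\lambda|_T$ is orthogonal to $b_TP_2$. Lemma~\ref{lem:local} below then shows that $\lambda$ is orthogonal to all continuous piecewise quintics vanishing on $\partial\Gamma$. No condition on the mesh is needed.
\end{example}

\section{Abstract Framework}\label{sec:abstract}
Let $\bV$, $Q\neq\{0\}$ and $\Lambda$ be finite dimensional Hilbert spaces, and consider on $\bV\times Q\times\Lambda$ the operator
\[
\cA=\begin{pmatrix}A&B'&\gamma'\\ B&-Z&\\ \gamma&&\end{pmatrix},
\qquad\text{with}\qquad
S_\gamma(\lambda)=\sup_{\bv\in\bV}\frac{\langle\gamma\bv,\lambda\rangle^2}{\|\bv\|^2}.
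\]
We assume the following, with uniform constants:
\begin{itemize}
\item $A$, $B$, $Z$ are bounded, and $A$, $Z$ are symmetric positive semidefinite;
\item $B$ satisfies the inf-sup condition on $\ker\gamma\times Q$;
\item either $A$ is coercive on $\bV$, or $Z=0$ and $A$ is coercive on $\ker B$.
\end{itemize}
For a positive definite form $N$ on $\Lambda$, let $\cB_N$ be the block diagonal preconditioner made of the Riesz maps of $\bV$ and $Q$ and of $N^{-1}$. Then $\cond(\cB_N\cA)=\|\cA\|\|\cA^{-1}\|$ in the norm induced by $\cB_N^{-1}$. We set it to $\infty$ if $\cA$ is singular.

\begin{lemma}\label{lem:cond}
Let $\kappa=\sup_{\lambda\ne0} N(\lambda)/S_\gamma(\lambda)$. Then $\cond(\cB_N\cA)\gtrsim\kappa$. If $S_\gamma\lesssim N$, then $\cond(\cB_N\cA)\simeq\kappa$.
\end{lemma}

\begin{proof}
If $S_\gamma(\lambda)=0$ for some $\lambda\ne0$, then $(0,0,\lambda)\in\ker\cA$ and both sides are infinite. Otherwise, given $(q,\lambda)$, let
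\[
s=\sup_{\bv}\bigl(\langle B\bv,q\rangle+\langle\gamma\bv,\lambda\rangle\bigr)/\|\bv\|.
\]
Testing with $\ker\gamma$ gives $\|q\|\lesssim s$, and then $S_\gamma(\lambda)^{1/2}\lesssim s+\|q\|\lesssim s$. The Brezzi conditions thus hold when $\Lambda$ is normed by $S_\gamma$. They imply uniform bounds for $\cA$ and $\cA^{-1}$, also in the presence of a bounded semidefinite penalty $Z$, since $A$ is semidefinite \cite{Bra}. If $S_\gamma\lesssim N\le\kappa S_\gamma$, a change of norm gives $\|\cA\|\lesssim1$ and $\|\cA^{-1}\|\lesssim\kappa$.

For the lower bound choose $\lambda$ with $N(\lambda)=1$ and $S_\gamma(\lambda)=1/\kappa$, and solve $\cA(\bu,p,\xi)=(0,0,N\lambda)$. Then $1=\langle\gamma\bu,\lambda\rangle\le\kappa^{-1/2}\|\bu\|$, so
\[
\kappa\le\|\bu\|^2\lesssim\langle A\bu,\bu\rangle+\langle Zp,p\rangle=-\langle N\lambda,\xi\rangle\le N(\xi)^{1/2}\le\|\cA^{-1}\|.
\]
The inf-sup condition for $B$ gives $\|\cA\|\gtrsim1$.
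\end{proof}

In the applications $S$ below is the discrete form $S_\gamma$, up to scaling and equivalence, and $\hat S$ is the form suggested by the continuous problem.

\begin{theorem}\label{thm:abstract}
Let $S$, $\hat S$, $G$, $M$ be semidefinite forms on $\Lambda$, with $M$ definite, and let $\Phi:\Lambda\to\Lambda$ be linear. Suppose that
\begin{equation}\label{eq:hyp}
\hat S\simeq S+M,\qquad G\lesssim S,\qquad G\lesssim M,\qquad S(\Phi\lambda)+M(\lambda-\Phi\lambda)\lesssim G(\lambda).
\end{equation}
Then $\min S/\hat S\simeq\min G/M$. If $G$ is definite, then
\[
N:=(\hat S^{-1}+\Phi G^{-1}\Phi')^{-1}\simeq S .
\]
\end{theorem}

\begin{proof}
Let $\sigma=\min G/M\lesssim1$. Then $\sigma\hat S\lesssim S+G\lesssim S$. Conversely, take $\lambda$ with $M(\lambda)=1$ and $G(\lambda)=\sigma$. We have $S(\Phi\lambda)\lesssim\sigma$ and $M(\Phi\lambda)^{1/2}\ge1-C\sqrt\sigma$. If $C\sqrt\sigma\le\frac12$, it follows that $S(\Phi\lambda)\lesssim\sigma\hat S(\Phi\lambda)$ with $\Phi\lambda\neq0$. Otherwise $S/\hat S\lesssim1\lesssim\sigma$.

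For the second claim we use the identity
\[
N(\lambda)=\min\{\hat S(\lambda_1)+G(\lambda_2):\lambda=\lambda_1+\Phi\lambda_2\}.
\]
Every such splitting has $S(\lambda)\lesssim\hat S(\lambda_1)+G(\lambda_2)$. The splitting with $\lambda_2=\lambda$ gives
\[
N(\lambda)\lesssim S(\lambda)+S(\Phi\lambda)+M(\lambda-\Phi\lambda)+G(\lambda)\lesssim S(\lambda).
\]
\end{proof}

By Lemma~\ref{lem:basic}, the hypotheses \eqref{eq:hyp} hold for
\begin{equation}\label{eq:choice}
S=\|\cdot\|_{-,h}^2,\qquad\hat S=\|\cdot\|_-^2,\qquad G=E,\qquad M=M_1,\qquad\Phi=F.
\end{equation}
In particular,
\begin{equation}\label{eq:betaE}
\beta_k^2\simeq\min E/M_1 .
\end{equation}

\section{Stability of the trace constraint}\label{sec:trace}
We first isolate the part of the multiplier that the bubbles do not see. On a triangle $T$ we use the affine invariant inner product $\langle p,q\rangle_T=|T|^{-1}\int_Tpq$, with norm $|\cdot|$. Let
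\[
\HH(T)=\{p\in P_{k-2}(T):\langle p,b_Tq\rangle_T=0\text{ for all }q\in P_{k-3}(T)\},
\]
where $P_{-1}=\{0\}$. Then $P_{k-2}=\HH(T)\oplus P_{k-3}$, and we write
\[
|T|\,\lambda|_T=m_T+w_T,\qquad m_T\in\HH(T),\quad w_T\in P_{k-3}(T).
\]
By scaling, $M_1(\lambda)\simeq\sum_Th_T^{-1}(|m_T|^2+|w_T|^2)$.

For an interior edge $e=T\cap T'$, let $\rho_e:T\to T'$ be the affine bijection that fixes $e$ pointwise, and put
\[
\delta_em=m_T+m_{T'}\circ\rho_e\in\HH(T).
\]
For a free edge $e\subset T$ put $\delta_em=m_T$. Finally, let $\JJ(m)=\sum_{e\in\EE}h_e^{-1}|\delta_em|^2$.

\begin{lemma}\label{lem:local}
$E(\lambda)\simeq\JJ(m)+\sum_Th_T^{-1}|w_T|^2$ for all $\lambda\in\Lambda_h$.
\end{lemma}

\begin{proof}
The basis functions with nodes inside $T$ span $b_TP_{k-3}$. Their moments $(\lambda,\phi_i)$ depend only on $w_T$ and define a norm of it. Hence $\sum h_T^{-1}|w_T|^2\lesssim E(\lambda)$. The same sum bounds the contribution of $w$ to all the other moments, so we may assume $w=0$.

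For a node on the closed edge $e=T\cap T'$ we have $\phi_i|_{T'}\circ\rho_e=\phi_i|_T$. If the node is interior to $e\in\EE$, this gives
\[
(\lambda,\phi_i)=\langle\delta_em,\phi_i\rangle_T .
\]
These moments define a norm on $\HH(T)$. Indeed, suppose they vanish for $p\in\HH(T)$, and let $\alpha_1,\alpha_2$ be the barycentric coordinates of the endpoints of $e$. Then $p$ is orthogonal to all basis functions with nodes inside $e$ or inside $T$. These span $\alpha_1\alpha_2P_{k-2}$, so $\int_T\alpha_1\alpha_2p^2=0$ and $p=0$. The edge nodes therefore contribute $\simeq\JJ(m)$ to $E(\lambda)$.

It remains to bound the contribution of a vertex $x_i$ which is not on the Dirichlet boundary. Let $T^1,\dots,T^n$ be the triangles around it, in order, and $c_j=\langle m_{T^j},\phi_i\rangle_{T^j}$. Then $(\lambda,\phi_i)=\sum_jc_j$, and $|c_j+c_{j+1}|\lesssim|\delta_em|$ for the edge $e$ between $T^j$ and $T^{j+1}$. At an interior vertex, $2\sum_jc_j=\sum_j(c_j+c_{j+1})$ with cyclic indices. At a boundary vertex,
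\[
2\sum_jc_j=c_1+\sum_{j<n}(c_j+c_{j+1})+c_n ,
\]
and $c_1$, $c_n$ are controlled by the two free edges at $x_i$. In both cases $|(\lambda,\phi_i)|\lesssim\sum_{e\ni x_i}|\delta_em|$.
\end{proof}

The form $\JJ$ will turn out to be a direct sum of copies of three forms that do not depend on $k$. Each acts on fields $y=(y_T)$ and equals $\sum_{e\in\EE}h_e^{-1}|\delta_ey|^2$, with $\delta_ey=y_T$ on free edges. On interior edges they are defined by
\[
\begin{array}{lll}
\JJ_\sym:&y_T\in\mathbb R,&\delta_ey=y_T+y_{T'},\\
\JJ_\alt:&y_T\in\mathbb R,&\delta_ey=y_T-y_{T'},\\
\JJ_\std:&y_T\in P_1(T),\ \int_Ty_T=0,&\delta_ey=y_T-y_{T'}\circ\rho_e .
\end{array}
\]
For $\pi\in\{\sym,\alt,\std\}$ let $\tau_\pi$ be the minimum of $\JJ_\pi(y)/\sum_Th_T^{-1}|y_T|^2$.

Let $\UU\subset\TT$ be connected through edges. A nonzero field on $\UU$ is \emph{parallel} if $\delta_ey=0$ on every edge between two members of $\UU$. It is determined by its value on one triangle, and $|y_T|$ is constant. Parallel fields exist as follows.
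\begin{itemize}
\item Type alt: always.
\item Type sym: exactly when $\UU$ has a \emph{checkerboard}, that is, a colouring of its triangles by two colours in which neighbours differ.
\item Type std: exactly when $\UU$ has a \emph{star pattern}, that is, one marked corner in each triangle such that every $\rho_e$ maps marked corner to marked corner.
\end{itemize}
To see the last claim, note that a parallel field takes the same three corner values on every triangle. They sum to zero and do not all vanish, so one of them occurs only once, and we mark it. Conversely, give marked corners the value $2$ and the others the value $-1$. On all of $\TT$, a star pattern is a set of vertices containing exactly one vertex of each triangle.

Let $\varepsilon_2=1,0$ for $k$ even, odd, and let $\varepsilon_3=1,-1,0$ for $k\equiv2,0,1\pmod3$. Define
\begin{equation}\label{eq:mult}
a_\sym=\frac{k-1+3\varepsilon_2+2\varepsilon_3}6,\quad
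a_\alt=\frac{k-1-3\varepsilon_2+2\varepsilon_3}6,\quad
a_\std=\frac{k-1-\varepsilon_3}3 .
\end{equation}
The first values are
\[
\begin{array}{c|ccccccc}
k&2&3&4&5&6&7&8\\\hline
a_\sym&1&0&1&1&1&1&2\\
a_\std&0&1&1&1&2&2&2\\
a_\alt&0&0&0&1&0&1&1
\end{array}
\]
and $a_\alt\ge(k-6)/6>0$ for all $k\ge7$.

\begin{theorem}\label{thm:three}
For every $k\ge2$ and every shape regular mesh,
\[
\beta_k^2\simeq\min\{\tau_\pi:a_\pi>0\}.
\]
If $\TT$ has a free edge, there are no nonzero spurious modes. Otherwise they form a space of dimension
\[
a_\alt+z_\sym a_\sym+z_\std a_\std .
\]
Here $z_\sym=1$ if $\TT$ has a checkerboard and $z_\sym=0$ if not. Further, $z_\std=2$ if the vertices of $\TT$ have a proper three-colouring, $z_\std=1$ if they have none but $\TT$ has a star pattern, and $z_\std=0$ otherwise.
\end{theorem}

\begin{proof}
Identify each triangle with an equilateral reference triangle $\hat T$, centred at the origin, by an affine map that preserves orientation. Neighbouring triangles induce opposite directions on their common edge, so $\rho_e$ reverses orientation. It is therefore represented by a reflection $s_e$ in the symmetry group $S_3$ of $\hat T$, and $\delta_em=m_T+s_em_{T'}$.

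The group acts orthogonally on $\HH(\hat T)$. An orthogonal decomposition of this space into irreducible subspaces splits both $\JJ(m)$ and $\sum h_T^{-1}|m_T|^2$. On a trivial subspace $s_e=1$, which gives $\JJ_\sym$. On an alternating subspace $s_e=-1$, which gives $\JJ_\alt$. A two-dimensional irreducible subspace is isometric, as a representation, to the linear functions with mean zero. There, rotation by a right angle anticommutes with every reflection. Applying it on each triangle turns $|m_T+s_em_{T'}|$ into $|y_T-s_ey_{T'}|$, which gives $\JJ_\std$.

As a representation, $\HH(\hat T)\cong P_{k-2}/P_{k-3}$. With a complex coordinate $\zeta$, the complexified quotient has the basis $\zeta^j\bar\zeta^{\,k-2-j}$, $0\le j\le k-2$. The identity, a reflection and a rotation thus have traces $k-1$, $\varepsilon_2$ and $\varepsilon_3$. The character table of $S_3$ yields the multiplicities \eqref{eq:mult}; compare \cite{CDS}. Since $\tau_\pi\lesssim1$, the first claim follows from \eqref{eq:betaE} and Lemma~\ref{lem:local}.

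A spurious mode has $E(\lambda)=0$, that is, $w=0$ and $\JJ(m)=0$, and conversely. Each nonzero component of $m$ is then parallel on $\TT$, and a free edge forces it to vanish. Without free edges, the null spaces of $\JJ_\alt$ and $\JJ_\sym$ have dimensions $1$ and $z_\sym$. That of $\JJ_\std$ has dimension at most two, and it is nontrivial exactly when a star pattern exists. If the dimension is two, some parallel field has three distinct corner values, and these colour the vertices. Conversely, a three-colouring admits any three values with sum zero.
\end{proof}

We next read off uniform stability from the mesh. Call $\UU$ \emph{resonant} if it has no free edge and carries a parallel field of a type $\pi$ with $a_\pi>0$. In addition to having no free edge, $\UU$ must therefore have
\[
\begin{array}{ll}
\text{a checkerboard}&\text{if }k=2,\\
\text{a star pattern}&\text{if }k=3,\\
\text{a checkerboard or a star pattern}&\text{if }k=4\text{ or }6,\\
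\text{no further property}&\text{if }k=5\text{ or }k\ge7 .
\end{array}
\]
Let $\UU(T,r)$ be the edge-connected component of $T$ in $\{T':|x_{T'}-x_T|<r\}$. The \emph{resonance radius} of the mesh is
\[
R_k=\sup\bigl(\{1\}\cup\{r/h_T:\UU(T,r)\text{ is resonant}\}\bigr)\in[1,\infty].
\]

\begin{theorem}\label{thm:radius}
For every $k\ge2$ and every shape regular mesh,
\[
R_k^{-5}\lesssim\beta_k\lesssim R_k^{-1/3}.
\]
Hence a shape regular family is uniformly stable if and only if $R_k$ is bounded on it.
\end{theorem}

We do not claim that the two exponents are optimal.

\begin{proof}
\emph{Upper bound.} As $\beta_k\le1$, we may assume $R_k>1$. Let $\UU=\UU(T_0,r)$ be resonant with $r\ge h_{T_0}$, and let $y^*$ be a parallel field on it with $|y_T^*|=1$, of a type $\pi$ with $a_\pi>0$. Put $\chi_T=1-|x_T-x_{T_0}|/r$ on $\UU$ and $\chi_T=0$ elsewhere, and let $y_T=\chi_T^2y_T^*$.

A neighbour of $\UU$ outside $\UU$ has its barycentre at distance at least $r$ from $x_{T_0}$. Thus $|\chi_T-\chi_{T'}|\lesssim h_e/r$ across every interior edge. Since $\UU$ has no free edge,
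\begin{equation}\label{eq:test}
\JJ_\pi(y)\lesssim r^{-2}\sum_{\UU}h_T\chi_T^2,\qquad
\mathsf m:=\sum_Th_T^{-1}|y_T|^2=\sum_{\UU}h_T^{-1}\chi_T^4\ge h_{T_0}^{-1}.
\end{equation}
By H\"older's inequality and \eqref{eq:pack},
\[
\sum_{\UU}h_T\chi_T^2\le\Bigl(\sum_{\UU}h_T^{-1}\chi_T^6\Bigr)^{1/3}\Bigl(\sum_{\UU}h_T^2\Bigr)^{2/3}\lesssim\mathsf m^{1/3}r^{4/3}.
\]
So $\tau_\pi\lesssim(r\mathsf m)^{-2/3}\le(h_{T_0}/r)^{2/3}$, and Theorem~\ref{thm:three} gives the bound.

\emph{Lower bound.} Let $L=2R_k<\infty$, so that no set $\UU(T,Lh_T)$ is resonant. Fix a type $\pi$ with $a_\pi>0$, a field $y$ of that type, and $\epsilon\in(0,1)$. In reference coordinates $\delta_ey=y_T-g_ey_{T'}$ on interior edges, where $g_e$ belongs to a finite group of isometries that does not depend on the mesh.

Let $\WW_T$ be the component of $T$ among those triangles of $\UU(T,Lh_T)$ whose diameter is at least $\epsilon h_T$. By \eqref{eq:pack} it has at most $\nu=CL^2\epsilon^{-2}$ members, all of diameter $\lesssim Lh_T$. Let $\EE_T\subset\EE$ consist of their edges, and put $d_T=\sum_{e\in\EE_T}|\delta_ey|^2$. There are two cases.

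Suppose first that $\WW_T=\UU(T,Lh_T)$. Choose a spanning tree of $\WW_T$, and extend $y_T^*=y_T$ to $\WW_T$ by requiring $\delta_ey^*=0$ along the tree. Summing along tree paths gives $|y_{T'}-y^*_{T'}|^2\le\nu d_T$ on $\WW_T$. Hence $|\delta_ey^*|^2\lesssim\nu d_T$ on the free edges of $\WW_T$ and on the edges between its members. On a free edge, $|\delta_ey^*|=|y_T|$. On an edge between members, $|\delta_ey^*|=|y_T-\tilde g_ey_T|$ for a group element $\tilde g_e$. If there is no free edge, the $\tilde g_e$ have no common nonzero fixed vector, because $\WW_T$ is not resonant. The group has finitely many subsets, so $|y_T|\lesssim\max_e|y_T-\tilde g_ey_T|$ uniformly. Either way,
\[
|y_T|^2\lesssim\nu d_T .
\]

Otherwise $\WW_T$ has a neighbour $T^\flat\in\UU(T,Lh_T)$ with $\epsilon h_T\lesssim h_{T^\flat}<\epsilon h_T$. Summing along a path from $T$ to $T^\flat$ gives
\[
|y_T|^2\le2|y_{T^\flat}|^2+2\nu d_T .
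\]

Omitting the first term on the right in the first case, we have in both cases
\begin{equation}\label{eq:step}
\frac{|y_T|^2}{h_T}\le2\epsilon\frac{|y_{T^\flat}|^2}{h_{T^\flat}}+C\nu L\sum_{e\in\EE_T}\frac{|\delta_ey|^2}{h_e}.
\end{equation}
We now sum over $T$. If $T^\flat$ is a given triangle $T'$, then $h_T\simeq h_{T'}/\epsilon$ and $|x_T-x_{T'}|<Lh_T$, which leaves $O(L^2)$ choices of $T$. If $\EE_T$ contains a given edge $e$, then $h_e/L\lesssim h_T\lesssim h_e/\epsilon$ and $x_T$ lies within $CLh_T$ of $e$. This leaves $O(L^2)$ choices for each dyadic size of $T$, and $O(L^2\log(L/\epsilon))$ in total. For $\epsilon=c_0L^{-2}$ with $c_0$ small, the first term in \eqref{eq:step} is absorbed by the left side. Then $\nu\lesssim L^6$, and
\[
\sum_Th_T^{-1}|y_T|^2\lesssim L^9\log L\;\JJ_\pi(y).
\]
Thus $\tau_\pi\gtrsim L^{-10}$.
\end{proof}

By \emph{quadrisection} we mean the refinement that divides every triangle into four through its edge midpoints.

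\begin{corollary}\label{cor:meshes}
\begin{enumerate}
\item[(i)] If $k=5$ or $k\ge7$, then $\beta_k\lesssim h$ on every shape regular mesh.
\item[(ii)] For every $k\ge2$, $\beta_k\lesssim h$ if $\TT$ arises from a fixed triangulation by repeated quadrisection.
\item[(iii)] For every $k\ge2$, $\beta_k\gtrsim h$ if $\TT$ is quasi-uniform and its free edges cover a fixed segment of $\partial\Gamma$.
\item[(iv)] Let $k\in\{2,3,4,6\}$. Take any shape regular mesh, split every triangle of $\TT$ into three at its barycentre, and split two of the three pieces in the same way. With the adjacent tetrahedra split accordingly, the new mesh has $\beta_k\gtrsim1$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i) and (ii), fix a flat disc of radius $2r$ in the interior of $\Gamma$. In case (ii) place it inside one triangle of the initial mesh. The vertices of the refinement of that triangle can be three-coloured, so the refinement has both a checkerboard and a star pattern.

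We may assume $h\le r/8$. If $T_0$ contains the centre of the disc, then $\UU(T_0,r)$ lies in the disc and is resonant. In \eqref{eq:test} we have $\chi_T\ge\frac12$ on the triangles that meet the concentric disc of radius $r/4$. Hence $\mathsf m\gtrsim r^2h^{-3}$. Moreover,
\[
\sum_\UU h_T\chi_T^2\le\mathsf m^{1/2}\Bigl(\sum_\UU h_T^3\Bigr)^{1/2}\lesssim(\mathsf m\,hr^2)^{1/2},
\]
so $\tau_\pi\lesssim h^2/r^2$.

For (iii), let $u$ be the piecewise constant function with values $|y_T|$. Its jumps, and its values on free edges, are bounded by $|\delta_ey|$. On a connected Lipschitz surface, the $L^2$ norm of a function of bounded variation is controlled by its total variation and the $L^1$ norm of its trace on a fixed boundary segment. Therefore
\[
\sum_Th_T^2|y_T|^2\lesssim\Bigl(\sum_eh_e|\delta_ey|\Bigr)^2\lesssim\sum_e|\delta_ey|^2 ,
\]
and quasi-uniformity gives $\tau_\pi\gtrsim h^2$.

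In (iv), each old triangle contains two adjacent new vertices of degrees five and three. No checkerboard exists around a vertex of odd degree. In a star pattern such a vertex must be marked, since the neighbours of an unmarked vertex are alternately marked and unmarked. Two adjacent vertices cannot both be marked. So a resonant set never contains all seven pieces of an old triangle, and $R_k\lesssim1$.
\end{proof}

\section{Robust preconditioners for the Darcy--Stokes system}\label{sec:DS}
In this section $\Gamma$ is planar and $|\partial\Omega_{f,D}|>0$. The porous domain $\Omega_p$ is a Lipschitz polyhedron with a shape regular mesh that matches $\TT$. Let $\bV_f=V_h^3$, and let $Q_f$ be the continuous $P_{k-1}$ space. Let $\bV_p$ be the Raviart--Thomas space with normal traces in $P_{k-2}$, vanishing on the essential boundary $\partial\Omega_{p,D}$, and let $Q_p$ be the discontinuous $P_{k-2}$ space. For $k=2$ this is the element of \cite{HKM} on tetrahedra.

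The discretization of \eqref{eq:DS} has the form of Section~\ref{sec:abstract}, with $Z=0$, $B$ the divergence in each subdomain, and
\begin{align*}
\langle A\bv,\bv\rangle&=\mu\|\nabla\bv_f\|^2+D\|\bv_f\times\bn\|_{L^2(\Gamma)}^2+K^{-1}\|\bv_p\|^2,\\
\langle\gamma\bv,\lambda\rangle&=(\lambda,\bv_f\cdot\bn-\bv_p\cdot\bn).
\end{align*}
Unmarked norms of bulk fields are $L^2$ norms over the respective subdomain. Following \cite{HKM}, we use
\[
\|\bv\|_\bV^2=\langle A\bv,\bv\rangle+K^{-1}\|\nabla\cdot\bv_p\|^2,\qquad
\|q\|_Q^2=\mu^{-1}\|q_f\|^2+K\|q_p\|^2 .
\]
Write $R_\bV$ and $R_Q$ for the corresponding Riesz maps. The discrete $H^{1/2}$-type norm on the porous side is
\[
\|\lambda\|_{+,h}=\sup_{\bv\in\bV_p}(\lambda,\bv\cdot\bn)/\|\bv\|_{H(\operatorname{div})}.
\]
With $\ell=\sqrt{\mu K}$ and $\hat S=\|\cdot\|_-^2+\ell^2\|\cdot\|_{+,h}^2$, the fractional preconditioner is
\[
\cB=\diag(R_\bV,\,R_Q,\,\mu\hat S^{-1}).
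\]

To correct it, let $\Pi\lambda$ equal $\lambda$ on the triangles with $h_T>\ell$ and zero on the others, and put
\begin{equation}\label{eq:G}
\Phi=F\Pi,\qquad
G(\lambda)=E(\lambda)+\sum_T\min\{h_T,\ell^2/h_T\}\,\|\lambda\|_{L^2(T)}^2 .
\end{equation}
The corrected preconditioner is
\[
\cB_\star=\diag\bigl(R_\bV,\,R_Q,\,\mu(\hat S^{-1}+\Phi G^{-1}\Phi')\bigr).
\]
Any block, and $\hat S$ itself, may be replaced by a uniformly equivalent one.

\begin{assumption}[Bulk stability]\label{ass:bulk}
In each subdomain, the divergence satisfies a uniform inf-sup condition between the full pressure space, normed in $L^2$, and the discrete velocities that vanish on $\Gamma$, normed in $H^1$. For Raviart--Thomas velocities only the normal trace vanishes, and the norm is that of $H(\operatorname{div})$.
\end{assumption}

This is the usual stability requirement for the two elements in the presence of a Neumann boundary \cite{BBF}. It does not involve the multiplier.

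\begin{theorem}\label{thm:DS}
Let $\Gamma$ be planar and let Assumption~\ref{ass:bulk} hold. For every $k\ge2$, every shape regular mesh and all $\mu,K>0$, $D\ge0$,
\[
\cond(\cB\cA)\simeq\max M_1/G,\qquad\cond(\cB_\star\cA)\lesssim1 .
\]
If $\TT$ is quasi-uniform, then
\begin{equation}\label{eq:condDS}
\cond(\cB\cA)\simeq\bigl(\beta_k^2+\min\{1,\mu K/h^2\}\bigr)^{-1}.
\end{equation}
\end{theorem}

\begin{proof}
The hypotheses of Lemma~\ref{lem:cond} hold by Assumption~\ref{ass:bulk} and because $\nabla\cdot\bV_p\subset Q_p$. As $\bn$ is constant, $v\in V_h$ implies $v\bn\in\bV_f$, and the slip term vanishes for this field. Conversely, $\bv_f\cdot\bn\in V_h$ for all $\bv_f\in\bV_f$. With the Poincar\'e inequality we obtain
\[
\mu S_\gamma\simeq S:=\|\cdot\|_{-,h}^2+\ell^2\|\cdot\|_{+,h}^2 .
\]
By Lemma~\ref{lem:cond} and Theorem~\ref{thm:abstract}, it suffices to verify \eqref{eq:hyp} with $M=M_1$. The relations $\hat S\simeq S+M_1$ and $G\lesssim M_1$ follow from \eqref{eq:basic}.

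\emph{The bound $G\lesssim S$.} For an interior edge $e=T\cap T'$, let $\omega_e=T\cup T'$ and let $\bar\lambda_e$ be the mean of $\lambda$ on $\omega_e$. We claim that
\begin{equation}\label{eq:osc}
O(\lambda):=\sum_eh_e^{-1}\|\lambda-\bar\lambda_e\|_{L^2(\omega_e)}^2\lesssim\|\lambda\|_{+,h}^2 .
\end{equation}
The tetrahedra of $\Omega_p$ around $e$ form a chain leading from $T$ to $T'$. Prescribe the normal trace $\psi_e=h_e^{-1}(\lambda-\bar\lambda_e)$ on $\omega_e$, and zero on the rest of the boundary of the chain. Since $\psi_e$ has mean zero, constant normal traces on the intermediate faces can be chosen so that each tetrahedron has zero net flux. The interior degrees of freedom can then be chosen to remove the divergence.

By Piola scaling, the resulting field $\bv_e\in\bV_p$ has $\|\bv_e\|^2\lesssim h_e\|\psi_e\|_{L^2(\omega_e)}^2$. The sum $\bv=\sum_e\bv_e$ is divergence free, with $(\lambda,\bv\cdot\bn)=O(\lambda)$ and $\|\bv\|^2\lesssim O(\lambda)$. This proves \eqref{eq:osc}.

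Let $b_e$ be the quadratic edge bubble on $\omega_e$, with value one at the midpoint of $e$. Since $\int b_e\simeq h_e^2$,
\[
\|\lambda\|_{L^2(\omega_e)}^2\lesssim\|\lambda-\bar\lambda_e\|_{L^2(\omega_e)}^2+h_e^{-2}(\lambda,b_e)^2 .
\]
On $\Gamma$, $b_e$ is a bounded combination of the $\phi_i$ with nodes in $\omega_e$, and every triangle has an interior edge. Multiplying by $\min\{h_e,\ell^2/h_e\}$ and summing gives $G\lesssim\ell^2O+E\lesssim S$.

\emph{The bound for $\Phi$.} By the definition of $G$,
\[
G(\lambda)=E(\lambda)+M_1(\lambda-\Pi\lambda)+\ell^2M_{-1}(\Pi\lambda).
\]
Hence $E(\Pi\lambda)\lesssim E(\lambda)+M_1(\lambda-\Pi\lambda)\le G(\lambda)$. The inverse trace inequality for $\bV_p$ gives $\|\cdot\|_{+,h}^2\lesssim M_{-1}$. Using \eqref{eq:filter}, we find
\begin{align*}
S(F\Pi\lambda)&\lesssim E(\Pi\lambda)+\ell^2M_{-1}(\Pi\lambda)\lesssim G(\lambda),\\
M_1(\lambda-F\Pi\lambda)&\lesssim M_1(\lambda-\Pi\lambda)+E(\Pi\lambda)\lesssim G(\lambda).
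\end{align*}
Thus \eqref{eq:hyp} holds, and $G$ is definite because $\ell>0$.

On quasi-uniform meshes $G\simeq E+\min\{1,\ell^2/h^2\}M_1$, and \eqref{eq:condDS} follows from \eqref{eq:betaE}.
\end{proof}

\begin{example}[Quadrisected meshes]
Let $\Gamma$ meet only the Neumann boundary of $\Omega_f$, as in the main experiments of \cite{HKM}, and let $\TT$ be obtained by repeated quadrisection. Corollary~\ref{cor:meshes} gives $\beta_k\simeq h$, so
\[
\cond(\cB\cA)\simeq\min\{h^{-2},\,1+h^2/(\mu K)\}.
\]
The defect is invisible at unit parameters, where the Raviart--Thomas traces control the multiplier. For small $\mu K$, the condition number grows under refinement until $h\simeq(\mu K)^{1/4}$, where it has order $(\mu K)^{-1/2}$.
\end{example}

\begin{remark}[Spectral realization]
In \cite{HKM} the multiplier block is built from spectral powers of a two-point Laplacian. On quasi-uniform meshes its eigenvalues are $O(h^{-2})$, so the block dominates a constant multiple of $\mu^{-1}M_1$. The lower bounds in Lemma~\ref{lem:cond} and Theorem~\ref{thm:abstract} use nothing more. The lower bound in \eqref{eq:condDS} therefore also holds for that realization.
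\end{remark}

\begin{remark}[Cost]
The matrix $G$ is sparse and symmetric positive definite. For $k=2$ it has at most four nonzeros per row. On quasi-uniform meshes it has $O(h^{-2})$ rows, and nested dissection \cite{LRT} factorizes it in $O(h^{-3})$ operations. This is the order of the number of bulk unknowns.
\end{remark}

\section{Robust preconditioners for the Stokes--Navier system}\label{sec:SN}
Now $\Omega_p$ is an elastic solid, and $\Gamma$ need not be planar. Both subdomains carry Taylor--Hood elements of degree $k$ on meshes matching $\TT$, and the multiplier lies in $\Lambda_h^3$. We assume that both Dirichlet boundaries have positive area and positive distance from $\Gamma$.

Let $t>0$ be the time step, $\eta\ge1$ the scaled Lam\'e parameter, and $\boldsymbol\epsilon$ the symmetric gradient. The system of \cite[\S5]{HKM} has the form of Section~\ref{sec:abstract}, with $B$ the divergence and
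\begin{gather*}
\langle A\bv,\bv\rangle=2\mu\|\boldsymbol\epsilon(\bv_f)\|^2+2\|\boldsymbol\epsilon(\bv_p)\|^2,\qquad
\langle Zq,q\rangle=\eta^{-1}\|q_p\|^2,\\
\langle\gamma\bv,\boldsymbol\lambda\rangle=(\boldsymbol\lambda,t\bv_f-\bv_p).
\end{gather*}
The norms are $\|\bv\|_\bV^2=\langle A\bv,\bv\rangle$ and $\|q\|_Q^2=\mu^{-1}\|q_f\|^2+\|q_p\|^2$. Put $c=1+t^2/\mu$ and $\hat S=\|\cdot\|_-^2$, and let scalar operators act componentwise. The fractional preconditioner and its correction are
\[
\cB=\diag(R_\bV,R_Q,c^{-1}\hat S^{-1}),\qquad
\cB_\star=\diag\bigl(R_\bV,R_Q,c^{-1}(\hat S^{-1}+FE^{-1}F')\bigr).
\]

\begin{theorem}\label{thm:SN}
In this setting, let Assumption~\ref{ass:bulk} hold. For every $k\ge2$, every shape regular mesh and all $\mu,t>0$, $\eta\ge1$,
\[
\cond(\cB\cA)\simeq\beta_k^{-2}.
\]
If $\beta_k>0$, which is always the case when $\partial\Gamma\ne\emptyset$, then $\cond(\cB_\star\cA)\lesssim1$.
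\end{theorem}

\begin{proof}
The hypotheses of Lemma~\ref{lem:cond} follow from Korn's inequality and Assumption~\ref{ass:bulk}. The two subdomains have the same discrete traces on $\Gamma$. On either side, such a trace has a bounded extension from $H^{1/2}(\Gamma)$ that vanishes on the Dirichlet boundary. The Scott--Zhang operator turns it into a discrete extension with the same boundary values. The two discrete dual norms are therefore equivalent, and $S_\gamma\simeq c\,\|\cdot\|_{-,h}^2$.

Now apply Lemma~\ref{lem:cond} and Theorem~\ref{thm:abstract} with the choice \eqref{eq:choice}. By \eqref{eq:betaE}, $E$ is definite exactly when $\beta_k>0$. All edges of $\partial\Gamma$ are free, so Theorem~\ref{thm:three} gives $\beta_k>0$ when $\partial\Gamma\ne\emptyset$.
\end{proof}

\begin{remark}[Closed interfaces and Dirichlet conditions]
Suppose that $\Gamma$ is closed, or that Dirichlet conditions hold on both sides along all of $\partial\Gamma$. Then there are no free edges, and each spurious mode of Theorem~\ref{thm:three} gives three null vectors of the Stokes--Navier matrix, for every $\eta$. For $k=2$ this happens on every mesh with a checkerboard. For $k=5$ and $k\ge7$ it happens on every mesh. These null vectors have no continuous counterpart, unlike the one which appears in the limit $\eta\to\infty$ in \cite[\S5]{HKM}.
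\end{remark}

\appendix
\section{Approximation errors}\label{app}
The corrected preconditioners solve the discrete problems robustly, but they do not change the discrete solutions. We show that these can be polluted even for smooth data.

Let $\Omega_f=(0,1)^3$ with coordinates $(X_1,X_2,X_3)$, let $\Gamma$ be the face $X_3=0$, and let $\partial\Omega_{f,D}$ be the face $X_3=1$. Take $k=2$ and a quasi-uniform mesh for which $\TT$ consists of squares of side $a$, cut along the direction $(1,1)$. The function
\[
u=X_1^2X_2(1-X_3^2)
\]
has zero normal derivative on $\Gamma$. In the Poisson problem that it solves, with the boundary values on $\Gamma$ imposed weakly, the exact multiplier is therefore zero. The discrete solution $(u_h,\lambda_h)\in V_h\times\Lambda_h$ is defined by
\[
\int_{\Omega_f}\nabla(u_h-u)\cdot\nabla v+(\lambda_h,v)=0,\qquad(u_h-u,\xi)=0
\]
for all $(v,\xi)\in V_h\times\Lambda_h$. It exists and is unique by Theorem~\ref{thm:three}.

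\begin{proposition}
For small $a$ we have $\|\lambda_h\|_{L^2(\Gamma)}\gtrsim1$ and $\|u-u_h\|_{H^1}\gtrsim a^{3/2}$, although the best approximation error of $(u,0)$ is $O(a^2)$.
\end{proposition}

\begin{proof}
Let $u_I$ be the nodal interpolant of $u$. On the lower and upper halves of the unit square, $X_1^2X_2$ has the means $1/5$ and $2/15$. Its averages over the edge midpoints are $5/24$ and $1/8$. Translation adds only quadratic terms, which are interpolated exactly. The mean of $u-u_I$ on $T$ is thus $\varsigma_Ta^3/120$, where $\varsigma_T=\pm1$ is a checkerboard. For $z=u_h-u_I$ this gives
\begin{equation}\label{eq:resonate}
(\xi,z)=\frac{a^3}{120}(\xi,\varsigma)\qquad\text{for all }\xi\in\Lambda_h .
\end{equation}

Fix a nonzero Lipschitz function $\psi\ge0$ that vanishes on $\partial\Gamma$, and let $\xi_T=\varsigma_T\psi(x_T)$. By Example~\ref{ex:two}, each moment $(\xi,\phi_i)$ is $O(a^3)$, so $E(\xi)\lesssim a^3$. From \eqref{eq:filter} we get $\|F\xi\|_{-,h}\lesssim a^{3/2}$ and $\|\xi-F\xi\|_{L^2(\Gamma)}\lesssim a$. In particular $(F\xi,\varsigma)\to\int_\Gamma\psi>0$ as $a\to0$. Inserting $F\xi$ in \eqref{eq:resonate} gives $\|z\|_{H^1}\gtrsim a^{3/2}$. Since $\|u-u_I\|_{H^1}\lesssim a^2$, the bound for $u-u_h$ follows.

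Finally, take $v=z$ in the discrete equation and use \eqref{eq:resonate} with $\xi=\lambda_h$. Then
\[
\|z\|_{H^1}^2\lesssim a^2\|z\|_{H^1}+a^3\|\lambda_h\|_{L^2(\Gamma)} .
\]
For small $a$ the first term on the right is absorbed, and $\|\lambda_h\|_{L^2(\Gamma)}\gtrsim1$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bab} I.~Babu\v{s}ka, \emph{The finite element method with Lagrangian multipliers}, Numer. Math., 20 (1973).
\bibitem{BSS} A.~S. Bandeira, A.~Singer, and D.~A. Spielman, \emph{A Cheeger inequality for the graph connection Laplacian}, SIAM J. Matrix Anal. Appl., 34 (2013).
\bibitem{BBF} D.~Boffi, F.~Brezzi, and M.~Fortin, \emph{Mixed Finite Element Methods and Applications}, Springer, 2013.
\bibitem{BHW} W.~M. Boon, X.~Hu, and X.~Wang, \emph{Parameter-robust preconditioners for the Stokes--Darcy coupled problem without fractional operators}, arXiv:2501.06369.
\bibitem{Bra} D.~Braess, \emph{Stability of saddle point problems with penalty}, RAIRO Mod\'el. Math. Anal. Num\'er., 30 (1996).
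\bibitem{BM} F.~Brezzi and L.~D. Marini, \emph{Error estimates for the three-field formulation with bubble stabilization}, Math. Comp., 70 (2001).
\bibitem{BHKMZ} A.~Budi\v{s}a, X.~Hu, M.~Kuchta, K.-A. Mardal, and L.~Zikatanov, \emph{Rational approximation preconditioners for multiphysics problems}, arXiv:2209.11659.
\bibitem{Bur} E.~Burman, \emph{Projection stabilisation of Lagrange multipliers for the imposition of constraints on interfaces and boundaries}, arXiv:1203.4116.
\bibitem{CDS} P.~Ciarlet, Jr., C.~F. Dunkl, and S.~A. Sauter, \emph{A family of Crouzeix--Raviart finite elements in 3D}, arXiv:1703.03224.
\bibitem{DR} M.~Desai and V.~Rao, \emph{A characterization of the smallest eigenvalue of a graph}, J. Graph Theory, 18 (1994).
\bibitem{GS} J.~Galvis and M.~Sarkis, \emph{Non-matching mortar discretization analysis for the coupling Stokes--Darcy equations}, Electron. Trans. Numer. Anal., 26 (2007).
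\bibitem{GRV} T.~Gustafsson, P.~R{\aa}back, and J.~Videman, \emph{Mortaring for linear elasticity using mixed and stabilized finite elements}, arXiv:2209.02418.
\bibitem{HLT} P.~Hauret and P.~Le Tallec, \emph{A discontinuous stabilized mortar method for general 3D elastic problems}, Comput. Methods Appl. Mech. Engrg., 196 (2007).
\bibitem{HKLR} E.~Henr\'iquez, M.~Kuchta, J.~J. Lee, and S.~Rhebergen, \emph{Preconditioning of a hybridizable discontinuous Galerkin method for the coupled Stokes--Darcy system}, arXiv:2604.22641.
\bibitem{HKM} K.~E. Holter, M.~Kuchta, and K.-A. Mardal, \emph{Robust preconditioning of monolithically coupled multiphysics problems}, arXiv:2001.05527.
\bibitem{HKMW} X.~Hu, M.~Kuchta, K.-A. Mardal, and X.~Wang, \emph{Parameter-robust preconditioner for Stokes--Darcy coupled problem with Lagrange multiplier}, arXiv:2503.19261.
\bibitem{JP} C.~Johnson and J.~Pitk\"aranta, \emph{Analysis of some mixed finite element methods related to reduced integration}, Math. Comp., 38 (1982).
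\bibitem{Jos} M.~Joswig, \emph{Projectivities in simplicial complexes and colorings of simple polytopes}, Math. Z., 240 (2002).
\bibitem{LRT} R.~J. Lipton, D.~J. Rose, and R.~E. Tarjan, \emph{Generalized nested dissection}, SIAM J. Numer. Anal., 16 (1979).
\bibitem{Pit} J.~Pitk\"aranta, \emph{Boundary subspaces for the finite element method with Lagrange multipliers}, Numer. Math., 33 (1979).
\bibitem{SZ} L.~R. Scott and S.~Zhang, \emph{Finite element interpolation of nonsmooth functions satisfying boundary conditions}, Math. Comp., 54 (1990).
\bibitem{Xu} J.~Xu, \emph{The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids}, Computing, 56 (1996).
\end{thebibliography}

\end{document}
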